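\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bk}{\boldsymbol{k}}

\title{\textbf{A short proof of the wavelet rates in regression with additive and multiplicative noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chesneau, El Kolei, Kou and Navarro bounded the mean integrated square error of two wavelet estimators over Besov spaces, in a regression model whose additive and multiplicative noises have only four moments. We give a short, self-contained proof of their theorem. An elementary inequality for the truncation function yields one exponential moment, which controls the risk of a thresholded coefficient directly. No estimate of the truncation bias, no Bernstein inequality and no splitting of the risk over events is needed. The logarithmic factor obtained is slightly smaller than the original one.
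\end{abstract}

\noindent\textit{Keywords:} Nonparametric regression, multiplicative noise, truncated mean, oracle inequality, wavelet thresholding.

\section{Introduction}

Suppose that we observe $(\bX_1,Y_1),\ldots,(\bX_n,Y_n)$, where
\begin{equation}\label{model}
Y_i=f(\bX_i)U_i+V_i,\qquad i\in\{1,\ldots,n\}.
\end{equation}
The triples $(\bX_i,U_i,V_i)$ are independent and identically distributed (i.i.d.), $\bX_i$ takes its values in $[0,1]^d$, and $U_i$ is independent of $(\bX_i,V_i)$. The target is $r:=f^2$. This problem arises in the estimation of variance functions and of stochastic frontiers.

\citet{CEKN} introduced a linear and a hard thresholding wavelet estimator of $r$. Their Theorem~3.1 gives the rates of both under the mean integrated square error (MISE). The difficulty lies with the second estimator. Thresholding about $n/\ln n$ coefficients requires large errors to be rare, whereas $Y_i^2$ may have only two moments. Following \citet{DJ}, the summands of each empirical coefficient are therefore truncated.

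The original proof bounds the bias due to this truncation and the variance of the recentered sum. It then obtains a tail probability from Bernstein's inequality, and converts it into a risk bound by the Cauchy--Schwarz inequality and a fourth moment. The risk is split into three sums, two of which are split again by level and by Besov index. \citet{Ben} follows the same probabilistic route for Laguerre series. The splitting over events can be avoided by a deterministic inequality of \citet[Lemma~2]{DJ}, as is done for Gaussian noise by \citet{DNPPS}. In model \eqref{model}, however, this shortcut still leaves the truncation bias, the tail bound and its conversion into a moment.

The purpose of this note is to remove those three steps as well. The truncation function $T(x):=x\one_{\{|x|\le1\}}$ satisfies
\begin{equation}\label{key}
e^{T(x)}\le 1+x+x^2,\qquad x\in\mathbb{R}.
\end{equation}
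The right-hand side involves the \emph{untruncated} variable. Taking expectations therefore gives an exponential moment centered at the true coefficient, and no bias appears. The squared error after thresholding is bounded pointwise by a deterministic term plus a multiple of the same exponential, so no tail probability appears either.

Several ideas are borrowed. Deriving exponential moments from an inequality like \eqref{key} is the method of \citet[Proposition~2.1]{Cat}, who designed monotone influence functions for this purpose. Our observation is that the discontinuous truncation already present in the estimator admits the same computation, and that this one moment suffices for the risk. The pointwise bound we use is a variant of the lemma of Delyon and Juditsky. The resulting oracle inequality has the form found by \citet{DoJo} for Gaussian noise, and its summation over a Besov space is classical \citep{DJKP,CDKP}. All of these steps are proved below. Only the existence of the wavelet basis and the description of Besov spaces by wavelet coefficients are quoted.

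Section~\ref{prelim} fixes the wavelet notation. Section~\ref{main} states the assumptions, the estimators and the theorem, and Section~\ref{proofs} contains the proof.

\section{Preliminaries on wavelets}\label{prelim}

\subsection{Wavelet bases on $[0,1]^d$}

We work with the tensor product Daubechies basis adapted to the cube \citep{CDV}. Its scaling functions $\Phi_{j,\bk}$ and wavelets $\Psi_{j,\bk,u}$ are indexed by $j\ge\tau$, $\bk\in\{0,\ldots,2^j-1\}^d$ and $u\in\{1,\ldots,2^d-1\}$, where $\tau\ge0$ is a fixed integer. For every $j_*\ge\tau$, the $\Phi_{j_*,\bk}$ together with the $\Psi_{j,\bk,u}$, $j\ge j_*$, form an orthonormal basis of $L^2([0,1]^d)$. There are $2^{Jd}$ scaling functions at level $J$, and at most $2^{Jd}$ wavelets at all levels $j<J$ combined. The coefficients of $r$ are
\[
\alpha_{j,\bk}:=\langle r,\Phi_{j,\bk}\rangle,\qquad
\beta_{j,\bk,u}:=\langle r,\Psi_{j,\bk,u}\rangle,
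\]
and $\beta_j$ denotes the vector $(\beta_{j,\bk,u})_{\bk,u}$.

\subsection{Besov spaces}

Let $p,q\in[1,\infty]$ and $s>0$. As in \citet{CEKN}, the regularity of the basis is assumed throughout to exceed $s$. If $r\in B^s_{p,q}([0,1]^d)$, then the sequence $(2^{j(s+d/2-d/p)}\|\beta_j\|_p)_{j\ge\tau}$ belongs to $\ell_q$ \citep{Mey,CDV}. We use only its boundedness: for some $L<\infty$,
\begin{equation}\label{besov}
\|\beta_j\|_p\le L\,2^{-j(s+d/2-d/p)},\qquad j\ge\tau.
\end{equation}

\section{Assumptions, estimators and main result}\label{main}

The assumptions are those of \citet{CEKN}, with the same labels (see also Remark~\ref{conventions}).
\begin{description}
\item[A.1] The function $f$ is bounded.
\item[A.2] The law of $\bX_1$ is uniform on $[0,1]^d$.
\item[A.3] $\E[U_1^2]=1$ and $\E[U_1^4]<\infty$.
\item[A.4] $\E[V_1^4]<\infty$.
\item[A.5] $V_1$ is independent of $\bX_1$, and $\E[U_1]\E[V_1]=0$.
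\item[A.6] $V_i=g(\bX_i)$ for a known bounded function $g$, and $\E[U_1]=0$.
\end{description}
Hypothesis \textbf{H.1} consists of A.1--A.4 and A.5, and hypothesis \textbf{H.2} consists of A.1--A.4 and A.6. To treat both at once, define a function $\gamma$ and constants $\nu$, $\sigma^2$ by
\[
(\gamma,\nu):=
\begin{cases}
(\E[V_1^2],\ \E[V_1^4])&\text{under H.1},\\
(g^2,\ \|g\|_\infty^4)&\text{under H.2},
\end{cases}
\qquad
\sigma^2:=16\left(\|f\|_\infty^4\E[U_1^4]+\nu\right).
\]

Let $n\ge3$ and $t_n:=\sqrt{\ln n/n}$, so that $1/n\le t_n^2\le1$. For $h\in L^2([0,1]^d)$, put
\[
K_i(h):=Y_i^2h(\bX_i)-\langle\gamma,h\rangle.
\]
The empirical coefficients are
\[
\hat\alpha_{j,\bk}:=\frac1n\sum_{i=1}^nK_i(\Phi_{j,\bk}),\qquad
\hat\beta_{j,\bk,u}:=\frac1n\sum_{i=1}^nK_i(\Psi_{j,\bk,u})\one_{\{|K_i(\Psi_{j,\bk,u})|\le1/t_n\}}.
\]
Given integers $j_*,j_1\ge\tau$ and a constant $\kappa$, the two estimators are
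\begin{align*}
\hat r_n^{\mathrm{lin}}&:=\sum_{\bk}\hat\alpha_{j_*,\bk}\Phi_{j_*,\bk},\\
\hat r_n^{\mathrm{non}}&:=\hat r_n^{\mathrm{lin}}
+\sum_{j=j_*}^{j_1}\sum_{\bk,u}\hat\beta_{j,\bk,u}\one_{\{|\hat\beta_{j,\bk,u}|\ge\kappa t_n\}}\Psi_{j,\bk,u}.
\end{align*}

We write $x_+$ for $\max(x,0)$. The relation $A\lesssim B$ means that $A\le CB$, where $C$ depends only on the fixed parameters of the problem and not on $n$. When it holds in both directions we write $A\sim B$.

\begin{theorem}\label{theo}
In model \eqref{model}, assume H.1 or H.2. Let $r\in B^s_{p,q}([0,1]^d)$, where $p,q\in[1,\infty]$ and $s>d/p$, and put $s':=s-d(1/p-1/2)_+$.
\begin{subequations}
\begin{itemize}
\item If $2^{j_*}\sim n^{1/(2s'+d)}$, then
\begin{equation}\label{lin}
\E\left[\|\hat r_n^{\mathrm{lin}}-r\|_2^2\right]\lesssim n^{-\frac{2s'}{2s'+d}}.
\end{equation}
\item If $2^{j_*}\sim n^{1/(2m+d)}$ with $m>s$, $2^{j_1}\sim(n/\ln n)^{1/d}$, and $\kappa\ge2\sigma^2+2$, then
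\begin{equation}\label{non}
\E\left[\|\hat r_n^{\mathrm{non}}-r\|_2^2\right]
\lesssim\left(\frac{\ln n}{n}\right)^{\frac{2s}{2s+d}}
\le(\ln n)\,n^{-\frac{2s}{2s+d}}.
\end{equation}
\end{itemize}
\end{subequations}
\end{theorem}

This contains Theorem~3.1 of \citet{CEKN}, which asserts \eqref{lin} and the rightmost bound in \eqref{non} for finite $p,q$ and a sufficiently large $\kappa$. The middle expression in \eqref{non} is the customary rate for a threshold of order $t_n$.

\begin{remark}\label{conventions}
We have made explicit some conventions on which the original proof relies.
\begin{itemize}
\item Its Lemma~5.2 uses independence across $i$, and reads ``bounded from above'' as a bound on $|f|$ and $|g|$.
\item Its Lemma~5.1 uses $\E[U_1^2]=1$ and, under A.5, the joint independence of $\bX_1,U_1,V_1$. Pairwise independence would not be enough. Indeed, take $f=1$, a symmetric sign $U_1$ independent of $\bX_1$, and $V_1=U_1\varepsilon(\bX_1)$, where $\varepsilon=\pm1$ on the two halves of the cube. Then $Y_1^2=2+2\varepsilon(\bX_1)$, and $\hat r_n^{\mathrm{lin}}$ converges to $1+2\varepsilon\ne r$.
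\item Its centering constants $v_{j,\bk}$ and $w_{j,\bk,u}$ are our $\langle\gamma,\Phi_{j,\bk}\rangle$ and $\langle\gamma,\Psi_{j,\bk,u}\rangle$. Under A.5 they are evaluated there using $\int\Phi_{j,\bk}=2^{-jd/2}$ and $\int\Psi_{j,\bk,u}=0$. We keep the inner products, which are valid for any treatment of the boundary.
\end{itemize}
\end{remark}

\section{Auxiliary results and proof of the main result}\label{proofs}

\subsection{Auxiliary results}

The model enters only through the first lemma.

\begin{lemma}\label{moments}
Under H.1 or H.2, if $\|h\|_2=1$, then $\E[K_1(h)]=\langle r,h\rangle$ and $\E[K_1(h)^2]\le\sigma^2$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{moments}]
We have $\E[U_1V_1\mid\bX_1]=\E[U_1]\E[V_1\mid\bX_1]=0$. Together with $(x+y)^4\le8(x^4+y^4)$, this gives
\[
\E[Y_1^2\mid\bX_1]=(r+\gamma)(\bX_1),\qquad \E[Y_1^4\mid\bX_1]\le\sigma^2/2.
\]
Since $\bX_1$ is uniform, $K_1(h)$ has mean $\langle r,h\rangle$ and variance at most $\E[Y_1^4h^2(\bX_1)]\le\sigma^2/2$. Finally, $\langle r,h\rangle^2\le\|f\|_\infty^4\le\sigma^2/2$, because $\E[U_1^4]\ge1$.
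\end{proof}

The second lemma is the whole probabilistic analysis of truncation and thresholding.

\begin{lemma}\label{oracle}
Let $K_1,\ldots,K_n$ be i.i.d.\ with $\E[K_1]=\beta$ and $\E[K_1^2]\le\sigma^2$, and let $\hat\beta:=n^{-1}\sum_{i=1}^nK_i\one_{\{|K_i|\le1/t_n\}}$. If $\kappa\ge2\sigma^2+2$, then
\[
\E\left[\big(\hat\beta\one_{\{|\hat\beta|\ge\kappa t_n\}}-\beta\big)^2\right]
\le5\kappa^2\min(\beta^2,t_n^2)+\frac{16\,t_n^2}{n}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{oracle}]
Put $y:=\hat\beta/t_n$, $b:=\beta/t_n$, $\mu:=\kappa/2$ and $z:=y\one_{\{|y|\ge2\mu\}}$. The quantity to be bounded is $t_n^2\,\E[(z-b)^2]$.

Inequality \eqref{key} holds for $|x|\le1$ because $e^x-1-x\le x^2\sum_{l\ge2}1/l!\le x^2$, and for $|x|>1$ because $x+x^2\ge0$. Since $nt_n^2=\ln n$, we have $y\ln n=\sum_iT(t_nK_i)$ and $b\ln n=nt_n\beta$. As $T$ is odd, independence and \eqref{key} give, for either sign,
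\[
\E\left[n^{\pm y}\right]=\left(\E\left[e^{T(\pm t_nK_1)}\right]\right)^n
\le\left(1\pm t_n\beta+t_n^2\sigma^2\right)^n\le n^{\pm b+\sigma^2}.
\]
Let $D:=(|y-b|-\mu)_+$. For every real $x$ we have $(x_+)^2\le n^x$, since $x^2\le e^x\le n^x$ when $x\ge0$. Hence
\begin{equation}\label{excess}
\E[D^2]\le n^{-\mu}\,\E\left[n^{y-b}+n^{b-y}\right]\le2n^{\sigma^2-\mu}\le2/n.
\end{equation}

By the definition of $z$,
\begin{equation}\label{rule}
|z-y|\le2\mu\qquad\text{and}\qquad|z|\le2(|y|-\mu)_+.
\end{equation}
Since $|y-b|\le\mu+D$, the first inequality gives $|z-b|\le3\mu+D$. The second gives $|z|\le2(|b|+D)$, hence $|z-b|\le3|b|+2D$. Thus $|z-b|\le3\min(|b|,\mu)+2D$ and, as $\mu\ge1$,
\[
(z-b)^2\le18\mu^2\min(b^2,1)+8D^2\le5\kappa^2\min(b^2,1)+8D^2.
\]
Take expectations, apply \eqref{excess} and multiply by $t_n^2$.
\end{proof}

The last lemma is deterministic and standard.

\begin{lemma}\label{sums}
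Assume \eqref{besov} with $s>d/p$. Uniformly in $J\ge\tau$ and $t\in(0,1]$,
\[
R(J):=\sum_{j\ge J}\|\beta_j\|_2^2\lesssim2^{-2Js'},\qquad
S(t):=\sum_{j\ge\tau}\sum_{\bk,u}\min(\beta_{j,\bk,u}^2,t^2)\lesssim t^{\frac{4s}{2s+d}}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{sums}]
Let $a:=\min(p,2)$, so that $s'=s+d/2-d/a>0$. By H\"older's inequality and \eqref{besov}, $\|\beta_j\|_a\le2^{(j+1)d(1/a-1/p)}\|\beta_j\|_p\lesssim2^{-js'}$. Therefore
\begin{equation}\label{tail}
\sum_{j\ge J}\|\beta_j\|_a^a\lesssim2^{-Js'a}=2^{Jd}\left(2^{-J(s+d/2)}\right)^a.
\end{equation}
The bound on $R(J)$ follows, because the $\ell_2$ norm is at most the $\ell_a$ norm.

For $S(t)$, let $J$ be the least integer $\ge\tau$ such that $2^{-J(s+d/2)}\le t$. Then $2^J\lesssim t^{-2/(2s+d)}$. Bound each term by $t^2$ if $j<J$, and by $t^{2-a}|\beta_{j,\bk,u}|^a$ if $j\ge J$. By \eqref{tail},
\[
S(t)\lesssim2^{Jd}t^2+t^{2-a}\,2^{Jd}t^a\lesssim t^{2-\frac{2d}{2s+d}}=t^{\frac{4s}{2s+d}}.\qedhere
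\]
\end{proof}

\subsection{Proof of the main result}

By Lemma~\ref{moments}, each $\hat\alpha_{j_*,\bk}$ has mean $\alpha_{j_*,\bk}$ and variance at most $\sigma^2/n$, and Lemma~\ref{oracle} applies to each $\hat\beta_{j,\bk,u}$ with $\beta=\beta_{j,\bk,u}$.

\begin{proof}[\bf Proof of \eqref{lin}]
Parseval's identity and Lemma~\ref{sums} give
\[
\E\left[\|\hat r_n^{\mathrm{lin}}-r\|_2^2\right]
\le\frac{\sigma^22^{j_*d}}{n}+R(j_*)
\lesssim\frac{2^{j_*d}}{n}+2^{-2j_*s'}\sim n^{-\frac{2s'}{2s'+d}}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of \eqref{non}]
At most $2^{(j_1+1)d}\sim t_n^{-2}$ coefficients are thresholded, so the remainders $16t_n^2/n$ of Lemma~\ref{oracle} add up to at most a constant times $1/n$. Parseval's identity and Lemmas~\ref{oracle} and~\ref{sums} now give
\begin{align*}
\E\left[\|\hat r_n^{\mathrm{non}}-r\|_2^2\right]
&\lesssim\frac{2^{j_*d}+1}{n}+S(t_n)+R(j_1+1)\\
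&\lesssim n^{-\frac{2m}{2m+d}}+t_n^{\frac{4s}{2s+d}}+t_n^{\frac{4s'}{d}}.
\end{align*}
The middle term is the announced rate. It dominates the first, because $m>s$ and $t_n^2\ge1/n$. It dominates the last, because $t_n\le1$ and $s>d/p$ implies
\[
s'=\min\left(s,\ s-\frac dp+\frac d2\right)\ge\min\left(s,\frac d2\right)\ge\frac{sd}{2s+d}.\qedhere
\]
\end{proof}

\begin{remark}
The thresholding rule was used only through \eqref{rule}. Soft thresholding at level $\kappa t_n$ also satisfies these two inequalities, so \eqref{non} holds for it with the same proof.
\end{remark}

\begin{thebibliography}{}

\bibitem[Benhaddou(2020)]{Ben}
Benhaddou, R. (2020).
Estimation in nonparametric regression model with additive and multiplicative noise via Laguerre series.
arXiv:2012.11809.

\bibitem[Catoni(2012)]{Cat}
Catoni, O. (2012).
Challenging the empirical mean and empirical variance: a deviation study.
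\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 48(4), 1148--1185.

\bibitem[Chesneau et~al.(2020)]{CEKN}
Chesneau, C., S. El Kolei, J. Kou, and F. Navarro (2020).
Nonparametric estimation in a regression model with additive and multiplicative noise.
\emph{Journal of Computational and Applied Mathematics} 380. arXiv:1906.07695.

\bibitem[Cohen et~al.(1993)]{CDV}
Cohen, A., I. Daubechies, and P. Vial (1993).
Wavelets on the interval and fast wavelet transforms.
\emph{Applied and Computational Harmonic Analysis} 1(1), 54--81.

\bibitem[Cohen et~al.(2001)]{CDKP}
Cohen, A., R. DeVore, G. Kerkyacharian, and D. Picard (2001).
Maximal spaces with given rate of convergence for thresholding algorithms.
\emph{Applied and Computational Harmonic Analysis} 11(2), 167--191.

\bibitem[Delyon and Juditsky(1996)]{DJ}
Delyon, B. and A. Juditsky (1996).
On minimax wavelet estimators.
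\emph{Applied and Computational Harmonic Analysis} 3(3), 215--228.

\bibitem[DeVore et~al.(2025)]{DNPPS}
DeVore, R., R. D. Nowak, R. Parhi, G. Petrova, and J. W. Siegel (2025).
Optimal recovery meets minimax estimation.
arXiv:2502.17671.

\bibitem[Donoho and Johnstone(1994)]{DoJo}
Donoho, D. L. and I. M. Johnstone (1994).
Ideal spatial adaptation by wavelet shrinkage.
\emph{Biometrika} 81(3), 425--455.

\bibitem[Donoho et~al.(1995)]{DJKP}
Donoho, D. L., I. M. Johnstone, G. Kerkyacharian, and D. Picard (1995).
Wavelet shrinkage: asymptopia?
\emph{Journal of the Royal Statistical Society, Series B} 57(2), 301--369.

\bibitem[Meyer(1992)]{Mey}
Meyer, Y. (1992).
\emph{Wavelets and Operators}. Cambridge University Press.

\end{thebibliography}
\end{document}
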